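# Weak Permission and the Attack Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** To support weak permission, Governatori and Rotolo replace Dung's semantics with a *wp-semantics* that inspects the structure of arguments. We ask whether the attack graph already determines its verdicts. We work in their priority-free setting, with a repaired version of their definition. For theories without explicit permission rules or reciprocated attacks on weak permissions, we give a semantics on unlabelled graphs that coincides with the wp-semantics. With one explicit permission rule, no semantics on unlabelled graphs need exist that is conflict-free, closed under subarguments and supports weak permission. Distinguishing two sorts of attack restores determination for all deontic theories with finitely many arguments, but not for all infinite ones. Over a general language with symmetric conflicts, the two-sorted graph determines the semantics if and only if the conflict graph is a disjoint union of complete multipartite graphs.

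## 1 Introduction

An action is weakly permitted when the attempt to establish its prohibition fails. Grounded and stable semantics handle this notion badly: an unresolved conflict between two obligations also blocks the corresponding weak permissions [11, 13]. In response, Governatori and Rotolo [13] introduce the wp-semantics, modelled on the ambiguity blocking semantics of Defeasible Logic [12].

Their proposal changes more than the criterion of acceptance. A semantics in the sense of Dung [9] sees only a directed graph. The wp-semantics also consults the subargument relation, and it treats arguments for weak permissions differently from all others. The failure of two graph semantics does not show that this extra information is needed. We therefore ask:

> *If two deontic theories have the same attack graph, must they have the same wp-extension?*

One would expect a negative answer, since the graph forgets subarguments [14]. We show that it often retains everything the wp-semantics needs, and that the answer depends on strong permission.

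- If no rule explicitly grants a permission, and no attack on a weak permission is reciprocated, the unlabelled graph suffices (Theorem 3). On these theories an abstract semantics does support weak permission.
- On a theory with one obligation and one explicit permission, *every* abstract semantics violates conflict-freeness, subargument closure or weak permission (Theorem 1).
- If rebuttals are recorded separately from attacks on weak permissions, the graph suffices for all deontic theories with finitely many arguments (Theorem 4). Finiteness cannot be dropped (Theorem 5).

We also identify exactly the symmetric conflict relations for which this two-sorted graph always suffices (Theorem 2). Ordinary negation is among them, so ambiguity blocking for priority-free defeasible rules is a function of the attack graph.

Section 2 presents the problem informally. Section 3 gives the definitions and the impossibility result. Section 4 develops the abstract semantics, and Section 5 treats explicit permissions. Sections 6 and 7 discuss the results and the literature, and Section 8 summarises.

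## 2 The Challenge of Abstraction

**Example 1.** One regulation obliges a doctor to disclose a record, and another of equal rank forbids it:
$$\Rightarrow\mathsf{obl}(a),\qquad \Rightarrow\mathsf{obl}(\neg a).$$
Neither obligation is established, so both disclosing and withholding should be weakly permitted. By axiom D (obligation implies permission) there is also an argument for the strong permission $\mathsf{perm}(a)$. It rests on a failed obligation and should fail too.

The arguments for the weak and the strong permission of $a$ are both attacked by the prohibition. An abstract semantics must separate them without reading them. Here it has something to go on: the argument for $\mathsf{perm}(\neg a)$ attacks the second and leaves the first alone.

**Example 2.** Suppose instead that the second regulation explicitly allows the doctor to withhold the record:
$$T_0=\{\Rightarrow\mathsf{obl}(a),\quad \Rightarrow\mathsf{perm}(\neg a)\}.$$
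Again both norms fail, and withholding should be weakly permitted. We shall see that a symmetry of the graph now exchanges this weak permission with the failed argument for $\mathsf{perm}(a)$.

There is a second difficulty. Under ambiguity blocking, an argument contested only at its conclusion can still block its opponents. An argument with a failed premise cannot. The graph draws both kinds of attack with the same arrow, and even a mutual attack need not be a clash of conclusions.

## 3 Attack Graphs and Weak Permission

We state the framework of [13] for an arbitrary symmetric conflict relation.

**Definition 1 (Theory).** A *language* consists of a finite set $L$ of statements, a symmetric irreflexive *conflict* relation on $L$, and an *imaginary statement* $\mathsf{not}\,x\notin L$ for each $x$ in a designated subset of $L$.

A *theory* is a finite family of rules $a_1,\dots,a_n\Rightarrow c$, where $n\ge0$, $c\in L$, and each $a_i$ is in $L$ or imaginary. Facts count as rules with empty body.

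Each imaginary statement is an *imaginary argument* for itself. Given a rule as above and arguments $A_i$ for the $a_i$, the finite tree $A_1,\dots,A_n\Rightarrow c$ is a *natural argument* for $c$. We write $C(A)$ for the conclusion of $A$, and $A'\le A$ (respectively $A'<A$) if $A'$ is a subargument (respectively a proper subargument) of $A$.

The *deontic language* over a finite set of atoms has the statements $l$, $\mathsf{obl}(l)$ and $\mathsf{perm}(l)$ for every literal $l$. Write ${\sim}l$ for the complement of $l$. Each $l$ conflicts with ${\sim}l$, and the other conflicts form the paths
$$\mathsf{perm}(l)\;-\;\mathsf{obl}({\sim}l)\;-\;\mathsf{obl}(l)\;-\;\mathsf{perm}({\sim}l).$$
The imaginary statements are the weak permissions $\mathsf{perm}_w(l)=\mathsf{not}\,\mathsf{obl}({\sim}l)$.

A *deontic theory* is a theory over this language that contains all the rules $\mathsf{obl}(l)\Rightarrow\mathsf{perm}(l)$ of axiom D. We leave these rules implicit, and write $A^D$ for the result of applying one to $A$. Any further rule with a head $\mathsf{perm}(l)$ is an *explicit permission*.

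**Definition 2 (Attack).** The set $\mathrm{Opp}(A)$ of *opponents* of $A$ consists of the arguments whose conclusions conflict with $C(A)$. It is empty for imaginary $A$. Put
$$\mathrm{Reb}(A)=\bigcup_{A'\le A}\mathrm{Opp}(A'),\qquad \mathrm{Und}(A)=\bigcup_{A'<A}\mathrm{Reb}(A'),$$
$$\mathrm{Weak}(A)=\{B:\mathsf{not}\,C(B)\le A\},\qquad \mathrm{Att}(A)=\mathrm{Reb}(A)\cup\mathrm{Weak}(A).$$
Members of these four sets respectively *rebut*, *undercut*, *weakly attack* and *attack* $A$. A theory is *one-way* if $B\in\mathrm{Weak}(A)$ implies $A\notin\mathrm{Att}(B)$, including when $A=B$.

Weak attacks are inherited by superarguments here. This follows the worked examples of [13], whose formal definition lists only the attack on the imaginary argument itself.

For deontic theories there is a simple sufficient condition for being one-way. Draw an edge from the atom of each premise of a rule to the atom of its head. A reciprocated weak attack yields a closed walk through an edge that comes from a weak permission premise. So a theory with no such cycle is one-way, whatever other cycles it has.

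**Definition 3 (wp-Semantics).** Let $J$ and $R$ be disjoint sets of arguments.

1. An imaginary argument is *acceptable* if all its attackers are in $R$. It is *rejected* if one of them is in $J$.
2. A natural argument is *acceptable* if all its proper subarguments are in $J$ and every opponent has a proper subargument in $R$. It is *rejected* if it has a proper subargument in $R$, or some opponent has all its proper subarguments in $J$.

The *wp-extension* is the least fixed point of the operator that sends $(J,R)$ to the sets of acceptable and rejected arguments. Its first component is the set of *justified* arguments.

Clause 2 is a repair. As printed in [13], an attacker may be disregarded merely because it is in $R$. In Example 1 both obligations are then rejected at the first stage and accepted at the second, contrary to Theorem 3 of that paper. We require a rejected *proper* subargument instead. We also let a weak attack act on a natural argument only through its imaginary subargument, as the verdicts in the examples of [13] require. Throughout, "wp-semantics" means Definition 3.

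We encode $(J,R)$ as a labelling $v$ with value $1$ on $J$, $0$ on $R$ and $\frac12$ elsewhere. For a labelling $f$, put $f[X]=\max_{B\in X}f(B)$, with $f[\emptyset]=0$. Put $s_v(A)=\min_{A'<A}v(A')$, with $\min\emptyset=1$. The operator becomes
$$\Phi(v)(A)=\begin{cases}1-v[\mathrm{Weak}(A)]&A\text{ imaginary},\\ \min\{s_v(A),\,1-s_v[\mathrm{Opp}(A)]\}&A\text{ natural}.\end{cases}$$

Order labellings pointwise by information, with $\frac12$ below both $0$ and $1$. This order is chain-complete, and $\min$, $\max$ and $x\mapsto1-x$ are monotone for it. Hence $\Phi$ has a least fixed point, the *wp-labelling*. "Least solution" below refers to the same order, while inequalities between values are numerical.

**Definition 4 (Determination).** The *plain graph* of a theory is its set of arguments with the relation $\mathrm{Att}$. Its *sorted graph* carries the two, possibly overlapping, relations $\mathrm{Reb}$ and $\mathrm{Weak}$. Vertices are unlabelled in both.

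A kind of graph *determines* the wp-labelling on a class of theories if every isomorphism between such graphs of theories in the class preserves that labelling.

An *abstract semantics* assigns a set of justified vertices to every directed graph, in a way that commutes with isomorphisms.

Sceptical acceptance under any language-independent extension semantics [3] is an abstract semantics in this sense.

**Theorem 1.** *For the theory $T_0$ of Example 2, no abstract semantics yields a set $J$ such that*

1. *$J$ is conflict-free;*
2. *$J$ is closed under subarguments; and*
3. *$\mathsf{perm}_w(l)\in J$ whenever $J$ contains no argument for $\mathsf{obl}({\sim}l)$.*

*The wp-justified arguments of $T_0$ satisfy all three conditions.*

*Proof.* Let $O$ and $P$ be the arguments given by the two rules, and let $I=\mathsf{perm}_w(\neg a)$. Apart from the isolated vertex $\mathsf{perm}_w(a)$, the graph is
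$$I\longleftarrow O\longleftrightarrow P\longrightarrow O^D.$$
Reflection is an automorphism, so it preserves $J$. By (1), $O\notin J$. By (3), $I\in J$, and so $O^D\in J$. This contradicts (2).

The wp-semantics rejects $O$, $P$ and $O^D$ and justifies the two imaginary arguments. ∎

The plain graph can also fail without explicit permissions.

**Example 3.** In Example 1, replace the second rule by $\mathsf{perm}_w(\neg a)\Rightarrow\mathsf{obl}(\neg a)$. The plain graph is unchanged, because the argument $O$ for $\mathsf{obl}(a)$ already rebuts both natural arguments that now use $I=\mathsf{perm}_w(\neg a)$. In the new theory, $\Phi(v)(I)=1-v(O)$ and $\Phi(v)(O)=1-v(I)$. So $I$ has label $\frac12$, although it was justified in Example 1. The new theory is not one-way.

## 4 An Abstract Semantics for Weak Permission

We show that explicit permissions and reciprocated weak attacks are the only obstacles. The first step removes subarguments from the semantics.

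**Definition 5 (Equations).** Suppose $Q(A)\subseteq\mathrm{Reb}(A)$ for every $A$. The system $E(Q)$ has two unknown labellings $v$ and $s$ and, for every $A$, the equations
$$v(A)=\min\{1-s[\mathrm{Reb}(A)],\ 1-v[\mathrm{Weak}(A)]\},\tag{1}$$
$$s(A)=\min\{1-s[Q(A)],\ 1-v[\mathrm{Weak}(A)]\}.\tag{2}$$
By monotonicity it has a least solution, whose first component we call $v_Q$.

The labelling $v_Q$ is least among the first components of solutions. So two systems whose solutions have the same first components yield the same $v_Q$.

**Lemma 1.** *For every theory, the wp-labelling is $v_{\mathrm{Und}}$.*

*Proof.* We show that the fixed points of $\Phi$ are the first components of the solutions of $E(\mathrm{Und})$.

At an imaginary argument, (1) says $v(A)=\Phi(v)(A)$. Imaginary arguments attack nothing, so (2) there merely defines a value that is never used.

For natural $A$, the set $\mathrm{Weak}(A)$ is the union of the sets $\mathrm{Weak}(A')$ with $A'<A$, and $\mathrm{Reb}(A)=\mathrm{Und}(A)\cup\mathrm{Opp}(A)$. Suppose (1) holds at all $A'<A$. Then the right side of (2) at $A$ is $s_v(A)$, and the right side of (1) is $\min\{s_v(A),1-s[\mathrm{Opp}(A)]\}$.

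Hence any solution has $s=s_v$ on natural arguments, and satisfies $v=\Phi(v)$. Conversely, if $v=\Phi(v)$, put $s=s_v$ on natural arguments. Induction on subarguments gives (1), and (2) follows. ∎

The sorted graph supplies everything in $E(\mathrm{Und})$ except $\mathrm{Und}$ itself. We build a substitute from $\mathrm{Reb}$ alone.

**Definition 6 (Reconstruction).** In any sorted graph, put
$$\mathrm{Out}(A)=\{B:A\in\mathrm{Reb}(B)\},\qquad [A]=\{A':\mathrm{Out}(A')=\mathrm{Out}(A)\}.$$
Call $A$ *active* if $\mathrm{Out}(A)\ne\emptyset$. For active $A$ and $B$, write $A\rhd B$ if

1. $[B]\subseteq\mathrm{Out}(A)$;
2. $B\notin\mathrm{Reb}(B)$; and
3. no $B'\in\mathrm{Out}(A)$ has $\mathrm{Reb}(B')\subsetneq\mathrm{Reb}(B)$.

Take the least equivalence relation on active vertices that contains $\rhd$ and relates vertices with equal $\mathrm{Out}$. Let $K(A)$ be the class of $A$, with $K(A)=\emptyset$ for inactive $A$. Finally, put
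$$Q^*(A)=\bigl(\mathrm{Reb}(A)\setminus K(A)\bigr)\cup\bigl(\mathrm{Reb}(A)\cap\{A\}\bigr).$$

**Example 4.** The rules $\Rightarrow a$, $\ \Rightarrow b$, $\ a\Rightarrow\neg b$ and $b\Rightarrow\neg a$ give arguments $A$, $B$, $A'$ and $B'$, in that order. Their graph is
$$B\leftrightarrow A'\leftrightarrow B'\leftrightarrow A.$$
All attacks are mutual, but $A'$ and $B'$ are not opponents. Condition 3 detects this, since $\mathrm{Reb}(B)\subsetneq\mathrm{Reb}(B')$ and $\mathrm{Reb}(A)\subsetneq\mathrm{Reb}(A')$. The classes are $\{A,B'\}$ and $\{B,A'\}$.

Call a language *multipartite* if each connected component of its conflict graph is complete multipartite. This means that the component splits into parts, and two of its statements conflict exactly when they lie in different parts. Isolated statements are allowed.

For a theory over such a language, a *block* is the set of arguments with conclusions in one component. A *side* is a nonempty set consisting of all arguments with conclusions in one part. A block is *contested* if it has at least two sides.

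For a side $X$ of a block $K$, write $\overline X=K\setminus X$. If $A\in X$, then $\mathrm{Opp}(A)=\overline X$, and $\mathrm{Out}(A)$ consists of the arguments with a subargument in $\overline X$. So the active arguments are the members of contested blocks. Call a member of $K$ *first* if it has no proper subargument in $K$.

**Lemma 2.** *Over a multipartite language, $K(A)$ is the block of $A$ for every active $A$.*

*Proof.* Let $A$ lie in side $X$ of the contested block $K$. The $\le$-minimal members of $\mathrm{Out}(A)$ lie in $K$. Blocks are disjoint, so $X\subseteq[A]\subseteq K$.

*The relation $\rhd$ stays within blocks.* Suppose $A\rhd B$, where $B$ lies in side $Y$ of a block $K'\ne K$. Choose $B'\le B$ that is $\le$-minimal in $\mathrm{Out}(A)$, so that $B'\in K$.

The argument $B'$ has no subargument in $Y$, since such a subargument would be proper and would belong to $[B]\subseteq\mathrm{Out}(A)$. It has none in $\overline Y$, since otherwise $B$ would rebut itself. So $\mathrm{Reb}(B')$ misses $K'$, whereas $\mathrm{Reb}(B)\supseteq\overline Y\ne\emptyset$. Thus $\mathrm{Reb}(B')\subsetneq\mathrm{Reb}(B)$, contradicting condition 3.

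*The block $K$ is a single class.* Choose a side $Y$ of $K$ that contains a first argument. Among the first arguments in $Y$, choose $B$ with $\mathrm{Reb}(B)$ inclusion-minimal. This is possible because $L$ is finite, so only finitely many sets occur as values of $\mathrm{Reb}$.

As $B$ is first, $\mathrm{Reb}(B)\cap K=\overline Y$. Hence $B$ does not rebut itself, while every member of $\overline Y$ rebuts it. It follows that $[B]=Y$.

Let $A'\in\overline Y$. We claim $A'\rhd B$. Conditions 1 and 2 hold. For condition 3, let $B'\in\mathrm{Out}(A')$ with $\mathrm{Reb}(B')\subseteq\mathrm{Reb}(B)$. Then $B'$ has a subargument in $K$, and hence a first one, $B''$. We have $B''\in Y$, since otherwise $B\in\mathrm{Reb}(B')\subseteq\mathrm{Reb}(B)$. By the choice of $B$, the inclusions
$$\mathrm{Reb}(B'')\subseteq\mathrm{Reb}(B')\subseteq\mathrm{Reb}(B)$$
are equalities. This proves the claim, so every member of $K=Y\cup\overline Y$ is equivalent to $B$. ∎

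The relation $Q^*$ can still differ from $\mathrm{Und}$, because it discards undercuts between distinct arguments of one block. The next lemma shows that this does not affect the result.

**Lemma 3.** *Over a multipartite language, $v_{Q^*}=v_{\mathrm{Und}}$.*

*Proof.* We use the following fact for $f,g,t\in\{0,\frac12,1\}$:
$$t=\max\{f,\min\{g,1-t\}\}\iff t=\max\{f,\min\{g,\tfrac12\}\}.\tag{3}$$
The left equation has at most one solution, because its right side is non-increasing in $t$. Substitution shows that the stated value is a solution.

For each side $X$ of a contested block, introduce an unknown $t(X)$ standing for $s[\overline X]$. The set $\mathrm{Reb}(A)$ is the union of the sets $\overline X$ over the sides $X$ that contain a subargument of $A$. So (1) becomes an equation in $v$ and $t$, which is the same in both systems. Taking only the sides outside $K(A)$, we can likewise write
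$$e(A)=\min\{1-s[\mathrm{Reb}(A)\setminus K(A)],\ 1-v[\mathrm{Weak}(A)]\}$$
as a function of $v$ and $t$. Here we use Lemma 2.

For inactive $A$, equation (2) is $s(A)=e(A)$ in both systems. For $A$ in a contested block $K$, equation (2) of $E(\mathrm{Und})$ is
$$s(A)=\min\{e(A),\ 1-\max\nolimits_Y t(Y)\},\tag{4}$$
where $Y$ ranges over the sides of $K$ that contain a proper subargument of $A$, and an empty maximum is $0$. By (3) with $f=0$, equation (2) of $E(Q^*)$ is equivalent to
$$s(A)=\begin{cases}\min\{e(A),\frac12\}&\text{if }A\in\mathrm{Reb}(A),\\ e(A)&\text{otherwise.}\end{cases}\tag{5}$$

In either system, $s$ is now an explicit function of $(v,t)$. The solutions correspond to the pairs $(v,t)$ that satisfy (1) and all the equations $t(X)=s[\overline X]$. It therefore suffices to fix $v$, $t$ and a side $X$ of $K$, and to show that $t(X)=s[\overline X]$ holds under (4) if and only if it holds under (5).

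Neither (4) nor (5) increases when we pass to a superargument within $K$. Indeed, $e$ cannot increase, and the set of sides in (4) can only grow. Moreover, a member of $K$ rebuts itself exactly when it has subarguments in two sides of $K$, and this passes to superarguments. So in both cases $s[\overline X]$ is attained at a $\le$-minimal member $A$ of $\overline X$. There are two kinds of these.

- $A$ is first. Then (4) and (5) both give $e(A)$.
- $A$ has proper subarguments in $K$, all of them in $X$. Then (4) gives $\min\{e(A),1-t(X)\}$, and (5) gives $\min\{e(A),\frac12\}$.

Let $f$ and $g$ be the maxima of $e$ over the two kinds. The two versions of $t(X)=s[\overline X]$ are then the two equations in (3). ∎

**Theorem 2.** *The sorted graph determines the wp-labelling on the class of all theories over a given language if and only if the language is multipartite. In that case the wp-labelling is $v_{Q^*}$. Otherwise even the justified arguments are not determined, already for theories with four rules.*

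*Proof.* Sufficiency follows from Lemmas 1 and 3, since $v_{Q^*}$ is defined from the sorted graph alone.

Suppose some component is not complete multipartite. Non-adjacency is then not transitive on it, so it has an edge $xy$ and a third vertex adjacent to neither end. A shortest path from $\{x,y\}$ to that vertex begins, after renaming, with $x,u,z$, where $z$ is adjacent to neither $x$ nor $y$.

Take the rules $\Rightarrow x$, $\Rightarrow y$ and $\Rightarrow z$, together with one rule for $u$. Call the four natural arguments $A_x,A_y,A_z,A_u$. The argument $A_y$ is always rejected because of $A_x$, and the only opponent of $A_z$ is $A_u$.

*Case 1: $u$ does not conflict with $y$.* Compare the rules $y\Rightarrow u$ and $\Rightarrow u$. Both give $\mathrm{Reb}(A_u)=\{A_x,A_z\}$, so the sorted graphs agree. The argument $A_z$ is justified under the first rule and rejected under the second.

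*Case 2: $u$ conflicts with $y$.* Compare the rules $y,z\Rightarrow u$ and $z\Rightarrow u$. Under both, $A_u$ is rebutted by all four natural arguments, so the sorted graphs agree. Under the first rule $A_z$ is justified. Under the second, $v(A_z)=1-v(A_z)$, so its label is $\frac12$. ∎

Without imaginary statements, the sorted graph is the plain graph. In particular, for defeasible rules over ordinary literals, ambiguity blocking as given by Definition 3 is an abstract semantics. The deontic language, however, contains the path of Case 1.

**Corollary 1.** *For every deontic theory without explicit permissions, the wp-labelling is $v_{Q^*}$.*

*Proof.* Add a conflict between $\mathsf{perm}(l)$ and $\mathsf{perm}({\sim}l)$ for every $l$. The language becomes multipartite, with deontic parts $\{\mathsf{obl}(l),\mathsf{perm}(l)\}$. Every argument for $\mathsf{perm}(l)$ contains one for $\mathsf{obl}(l)$, so $\mathrm{Reb}$, $\mathrm{Und}$ and $\mathrm{Weak}$ are unchanged. Lemmas 1 and 3 now apply. ∎

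It remains to recover the two sorts of attack from the plain graph.

**Definition 7 (The semantics $\sigma$).** In a directed graph, let $\mathrm{Reb}^\circ(B)$ consist of those $A\in\mathrm{Att}(B)$ for which there is a vertex $Y$ such that $A$ and $Y$ attack each other and $\mathrm{Att}(Y)\subseteq\mathrm{Att}(B)$. Put $\mathrm{Weak}^\circ(B)=\mathrm{Att}(B)\setminus\mathrm{Reb}^\circ(B)$.

The *$\sigma$-labelling* is $v_{Q^*}$, computed in the sorted graph $(\mathrm{Reb}^\circ,\mathrm{Weak}^\circ)$. The vertices with label $1$ are *$\sigma$-justified*.

This is an abstract semantics. On a finite graph it takes polynomial time, since each unknown changes at most once in the iteration to the least solution.

**Theorem 3.** *For every one-way deontic theory without explicit permissions, the $\sigma$-labelling of the plain graph is the wp-labelling. The graph may be infinite.*

*Proof.* We first show $\mathrm{Reb}^\circ=\mathrm{Reb}$. If $A\in\mathrm{Reb}(B)$, then an opponent $Y\le B$ of $A$ witnesses $A\in\mathrm{Reb}^\circ(B)$.

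Conversely, let $Y$ witness $A\in\mathrm{Reb}^\circ(B)$. Only arguments for obligations attack weakly, so we may assume $C(A)=\mathsf{obl}(l)$. The attack of $A$ on $Y$ is reciprocated, so it is a rebuttal. Thus $Y$ contains an argument for $\mathsf{obl}({\sim}l)$ or $\mathsf{perm}({\sim}l)$, and in either case one for $\mathsf{obl}({\sim}l)$. Hence
$$A^D\in\mathrm{Att}(Y)\subseteq\mathrm{Att}(B).$$
But $A^D$ attacks only arguments that contain an argument for $\mathsf{obl}({\sim}l)$. So $A\in\mathrm{Reb}(B)$.

The system defining $\sigma$ is therefore $E(Q^*)$ with those weak attacks deleted that are also rebuttals. Let $A\in\mathrm{Weak}(B)\cap\mathrm{Reb}(B)$, with $C(A)=\mathsf{obl}(l)$. We claim that $A\notin K(B)$. Otherwise, by Lemma 2 for the language used in Corollary 1, $B$ concludes an obligation or a strong permission of ${\sim}l$ or of $l$.

- If it concerns ${\sim}l$, then $B$ attacks $A$.
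- If it concerns $l$, then $B$ is $O$ or $O^D$ for an argument $O$ for $\mathsf{obl}(l)$. This $O$ contains $\mathsf{perm}_w({\sim}l)$, so it weakly attacks itself.

Both are excluded in a one-way theory. So $A\in Q^*(B)$, and the term $1-s(A)$ occurs in both minima (1) and (2) for $B$.

With or without the deletion, every solution satisfies $v\le s$, because $Q^*\subseteq\mathrm{Reb}$. The deleted term $1-v(A)$ is therefore redundant. The two systems have the same solutions, and Corollary 1 completes the proof. ∎

**Corollary 2.** *Under the hypotheses of Theorem 3, suppose there are arguments for $\mathsf{obl}(l)$ and $\mathsf{obl}({\sim}l)$ whose proper subarguments are all $\sigma$-justified. Then $\mathsf{perm}_w(l)$ and $\mathsf{perm}_w({\sim}l)$ are $\sigma$-justified.*

*Proof.* By Theorem 3 we may use Definition 3. Clause 2 rejects every argument for either obligation. Clause 1 then accepts both weak permissions. ∎

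In Example 1, for instance, each natural argument has two attackers and each imaginary argument has one. Definition 7 therefore classifies the attacks on the imaginary arguments as weak. The four natural arguments form one class, on which $s=1$ and $v=0$, and both weak permissions receive label $1$.

## 5 Strong Permission and Axiom D

With explicit permissions, Theorem 1 rules out the plain graph, and Theorem 2 suggests that the sorted graph will fail too. But the counterexample in Theorem 2 omits axiom D. When there are finitely many arguments, that axiom makes an exact reconstruction possible.

**Theorem 4.** *For deontic theories with finitely many arguments, the relations $\mathrm{Opp}$ and $\mathrm{Und}$ and the wp-labelling are determined by the sorted graph. They can be computed from it in polynomial time.*

*Proof.* Call a statement of $L$ *argued* if it has an argument, and *active* if it also conflicts with an argued statement. An argument is active exactly when its conclusion is. For argued $x$, write $\mathrm{Out}(x)$ for the common value of $\mathrm{Out}$ on its arguments.

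Let ${\uparrow}x$ be the set of arguments with a subargument for $x$. The $\le$-minimal members of ${\uparrow}x$ conclude $x$, so distinct argued statements have distinct sets ${\uparrow}x$.

Write $x\prec y$ if some argument for $y$ has a proper subargument for $x$. A subargument can be replaced by any argument with the same conclusion, so $\prec$ is transitive. It is irreflexive, since otherwise repeated replacement would produce infinitely many arguments. By axiom D, $\mathsf{obl}(l)\prec\mathsf{perm}(l)$ whenever $\mathsf{obl}(l)$ is argued.

A statement $x$ that is not an obligation conflicts with exactly one statement $x^*$, and $x\mapsto x^*$ is injective. If $x$ is argued, then $\mathrm{Out}(x)={\uparrow}x^*$.

Every active literal or obligation $y$ is $x^*$ for some active $x$. For obligations this uses axiom D. The arguments for this $x$ rebut each argument $B$ for $y$ but, by irreflexivity, no proper subargument of $B$. Hence
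$$B'<B\text{ and }C(B)\text{ an active literal or obligation}\ \Longrightarrow\ \mathrm{Reb}(B')\subsetneq\mathrm{Reb}(B).\tag{6}$$

*Step 1: grouping active arguments by conclusion.* The weak attackers of $\mathsf{perm}_w({\sim}l)$ are exactly the arguments for $\mathsf{obl}(l)$. So an argument concludes an obligation if and only if it attacks something weakly. Two such arguments have the same conclusion if and only if they weakly attack the same vertices. Two other active arguments have the same conclusion if and only if they have the same $\mathrm{Out}$. We may now treat active statements as known sets of vertices.

*Step 2: finding $x^*$ for an active non-obligation $x$.* Call an active statement $y$ a *candidate* if all its arguments lie in $\mathrm{Out}(x)$, and one of them has inclusion-minimal $\mathrm{Reb}$ among the members of $\mathrm{Out}(x)$. Every member of $\mathrm{Out}(x)$ contains an argument for $x^*$, so $x^*$ is a candidate.

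Let $y\ne x^*$ be a candidate, witnessed by $B$, and take $B'<B$ concluding $x^*$. Minimality gives $\mathrm{Reb}(B')=\mathrm{Reb}(B)$. By (6), $y=\mathsf{perm}(l)$ for some $l$.

As $y$ is active, some argument for $\mathsf{obl}({\sim}l)$ rebuts $B$, and hence rebuts $B'$. By irreflexivity, $B'$ contains no argument for $y$. So it contains an argument $O$ for $\mathsf{obl}(l)$. Now $O^D$ concludes $y$ and so lies in ${\uparrow}x^*$. Since $y\neq x^*$, also $O\in{\uparrow}x^*$. Irreflexivity forces $O=B'$, that is, $x^*=\mathsf{obl}(l)$.

Thus $x^*$ is either the only candidate or the only obligation among the candidates. This identifies $x^*$. It also identifies the active permissions, as those $x$ for which $x^*$ is an obligation. Finally, it gives ${\uparrow}o$ for every active obligation $o$. We can therefore decide $o\prec y$ for such $o$ and any active $y$.

*Step 3: pairing opposite obligations.* Let $o=\mathsf{obl}(l)$ be active, and put $\bar o=\mathsf{obl}({\sim}l)$ and $\bar p=\mathsf{perm}({\sim}l)$. Step 2 has identified $\bar p$. Let $S$ be the set of active obligations $o'\prec\bar p$ all of whose arguments lie in
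$$\mathrm{Out}(o)={\uparrow}\bar o\cup{\uparrow}\bar p.$$

If $\bar o$ is argued, then $\bar o\in S$ by axiom D. Conversely, let $o'\in S$. No argument for $o'$ lies in ${\uparrow}\bar p$, because $o'\prec\bar p$. So they all lie in ${\uparrow}\bar o$. Hence $\bar o$ is argued, and $\bar o=o'$ or $\bar o\prec o'$.

Therefore $\bar o$ is argued exactly when $S\ne\emptyset$, and it is then the $\prec$-least member of $S$. We have now recovered $\mathrm{Opp}$.

*Step 4: recovering undercuts.* We always have
$$\mathrm{Reb}(A)\setminus\mathrm{Opp}(A)\subseteq\mathrm{Und}(A)\subseteq\mathrm{Reb}(A).$$
Suppose an opponent of $A$ also undercuts it. Its conclusion then conflicts with $C(A)$ and with $C(A')$ for some $A'<A$. These two statements are distinct, so they are $\mathsf{obl}(l)$ and $\mathsf{perm}(l)$, in some order, for some $l$. Since $\mathsf{obl}(l)\prec\mathsf{perm}(l)$, we must have $C(A)=\mathsf{perm}(l)$ and $A\in{\uparrow}\mathsf{obl}(l)$.

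For such an $A$, every opponent is an undercutter, so $\mathrm{Und}(A)=\mathrm{Reb}(A)$. For every other $A$, we get $\mathrm{Und}(A)=\mathrm{Reb}(A)\setminus\mathrm{Opp}(A)$. The distinction matters only for active $A$. Then Step 2 tells us whether $C(A)$ is a permission $\mathsf{perm}(l)$, and finds $\mathsf{obl}({\sim}l)$. Step 3 finds $\mathsf{obl}(l)$ if it is argued, and Step 2 supplies ${\uparrow}\mathsf{obl}(l)$.

Each step is invariant under isomorphism and takes polynomial time. Lemma 1 gives the labelling. ∎

**Theorem 5.** *There are two one-way deontic theories, with five and six rules besides axiom D, whose infinite sorted graphs admit an isomorphism preserving all conclusions, although a weak permission is rejected in one theory and justified in the other.*

*Proof.* Let $T_1$ consist of
$$\Rightarrow\mathsf{perm}(a),\qquad\Rightarrow\mathsf{perm}(\neg a),\qquad\Rightarrow\mathsf{obl}(\neg a),$$
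$$\mathsf{perm}(a)\Rightarrow\mathsf{obl}(a),\qquad\mathsf{perm}(\neg a)\Rightarrow\mathsf{obl}(b).$$
Let $T_2$ add the rule $\Rightarrow\mathsf{obl}(a)$. Write $P$ and $\bar P$ for the arguments given by the first two rules.

In each theory, consider the set of arguments for $\mathsf{obl}(a)$ and the set of arguments for $\mathsf{perm}(a)$ other than $P$. Both sets are countably infinite. Their members have no weak attackers, and are rebutted by exactly the arguments for $\mathsf{obl}(\neg a)$ and $\mathsf{perm}(\neg a)$. All remaining arguments are common to the two theories.

Outgoing attacks depend only on conclusions. So any bijections between the corresponding infinite sets, extended by the identity, give an isomorphism that preserves conclusions.

In $T_1$, the unconditional prohibition causes $P$ to be rejected, and every argument for $\mathsf{obl}(a)$ properly contains $P$. So $\bar P$ is justified, and so is $\bar P\Rightarrow\mathsf{obl}(b)$. Hence $\mathsf{perm}_w(\neg b)$ is rejected.

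In $T_2$, the unconditional obligation causes both arguments for $\mathsf{perm}(\neg a)$ to be rejected, and with them both arguments for $\mathsf{obl}(b)$. Hence $\mathsf{perm}_w(\neg b)$ is justified. ∎

## 6 Discussion

The table shows which graph determines the wp-labelling on each class of deontic theories. "Sorted" means that the sorted graph does and the plain graph does not.

| Theories | No explicit permissions | Explicit permissions allowed |
|---|---|---|
| One-way, finitely many arguments | plain | sorted |
| One-way | plain | neither |
| Finitely many arguments | sorted | sorted |
| All | sorted | neither |

The positive claims follow from Theorem 3, Corollary 1 and Theorem 4. The negative claims follow from Theorem 1, Example 3 and Theorem 5.

A conflict between two obligations, which motivates the wp-semantics, is thus no obstacle to abstraction by itself. A conflict between an obligation and an explicit permission is one. Theorem 1 gives a reason for leaving Dung's plain graphs that does not depend on any particular semantics, or on our repair of Definition 3.

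Axiom D has an unexpected role. The arguments it adds may look redundant, but they reveal which attacks are rebuttals in Theorem 3, and which obligations are opposed in Theorem 4. Pruning them can therefore invalidate the reconstruction. For the same reason, $\sigma$ is intended for the full graphs generated from rules, and we make no claim about its plausibility on graphs drawn by hand.

The results do not cover priorities or strict rules. The time bounds are polynomial in the size of the graph, which may be much larger than the theory.

## 7 Related Work

Governatori [11] and Governatori and Rotolo [13] show that particular semantics, including grounded and stable semantics, fail to support weak permission. Arguments for weak permissions also appear in Beirlaen, Heyninck and Straßer [5]. Theorem 1 covers all abstract semantics, while Theorem 3 shows that no such general impossibility holds for the basic conflict of two obligations. Isomorphism invariance is the language independence principle of Baroni and Giacomin [3]. Subargument closure is discussed by Caminada and Amgoud [6].

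Ambiguity blocking for arguments comes from Governatori, Maher, Antoniou and Billington [12]. The distinction between $s$ and $v$ is their distinction between supported and justified arguments. Lemma 1 is in the spirit of known translations of defeasible logics into logic programs [2, 15]. Those translations start from the rules, whereas Lemmas 2 and 3 start from an unlabelled graph.

Dondio and Longo [8] define abstract semantics that block undecidedness, by analogy with ambiguity blocking. Weak admissibility [4] and tenability [1] relax defence in other ways. Our question is when a graph semantics can agree exactly with a given structured one. Theorem 1 applies to any isomorphism-invariant notion of justification drawn from these proposals.

Prakken and de Winter [16] warn that abstraction can hide relevant structure. The closest formal result is due to Liao [14], who shows that direct attacks and subarguments cannot in general be recovered from their projection to a Dung graph. There the two relations are independent primitives, and the semantics considered project to Dung's. Theorems 2 and 4 show how much survives when both relations are generated by rules and symmetric conflicts.

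Arguments with the same conclusion have the same outgoing attacks, which is the well-formedness property of claim-augmented frameworks [10]. By Theorem 5, even adding conclusions to the sorted graph does not always suffice. In learning theory, Campbell, Ibaibarriaga and Reyzin [7] use a related minimality idea to recover complementary pairs from undirected contradiction graphs.

## 8 Summary

For one-way deontic theories without explicit permissions, the repaired wp-semantics is an abstract semantics, and we have given its definition on graphs. One explicit permission can make every abstract semantics violate conflict-freeness, subargument closure or weak permission. Two sorts of attack suffice for deontic theories that have finitely many arguments or no explicit permissions, but not for all deontic theories. Over general languages with symmetric conflicts, they suffice exactly when every component of the conflict graph is complete multipartite.
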